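# How Many Samples Does Tabular LIME Need? The Worst-Case Error at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garreau and von Luxburg showed that the output of Tabular LIME concentrates around an explicit vector. In dimension $d$, their guarantee requires about $d^7$ perturbed samples at the default bandwidth, and it diverges as the bandwidth $\nu$ tends to zero. We determine the worst-case error over bounded models, at every dimension and bandwidth, up to factors depending only on the number of bins and the confidence level. For $\nu^2\ge\sqrt d$, accuracy $\varepsilon$ takes $\Theta(d/\varepsilon^2+d^2/(\nu^2\varepsilon))$ samples. The cost is linear in $d$ exactly when $\nu$ is at least of the order of its default value, and polynomial exactly when $\nu^4\gtrsim d/\log d$. At fixed bandwidth it is exponential, and we compute the first two terms of the exponent. As $\nu\to0$ it stays bounded.

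## 1 Introduction

LIME (Ribeiro et al., 2016) explains a prediction by evaluating the model at random inputs, weighting them by their proximity to the example, and fitting a linear surrogate. Two runs give two different explanations, so a user needs to know how much of the output is sampling error.

For tabular data, Garreau and von Luxburg (2020, Theorem 1) identified the limit $\beta^f$ of the surrogate coefficients $\hat\beta_n$. Consider a model bounded by $1$, with $d$ features, $p$ bins per feature and bandwidth $\nu$. Their theorem gives $\mathbb P(\|\hat\beta_n-\beta^f\|\ge\varepsilon)\le\eta$ whenever

$$n\ge \frac{2^{15}d^7p^8e^{2/\nu^2}\log(8d/\eta)}{c^{4d}\varepsilon^2},\qquad c=\frac1p+\Big(1-\frac1p\Big)e^{-1/(2\nu^2)}.\tag{1}$$

We ask: *for the same algorithm, models and norm, how many samples are really needed?*

**Main findings.**

- **Matching bounds (Section 3.1).** The worst-case error has the order of a quantity $R_n$ defined by two binomial sums. One measures how uneven the weights are. The other is a bias caused by the least-squares fit.
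- **An explicit guarantee (Section 3.1).** Condition (1) can be replaced by $n\ge 2^{11}pd^2\log(4/\eta)/(c^d\varepsilon^2)$, which is weaker for all values of the parameters.
- **Large bandwidths (Section 4.1).** For $\nu^2\ge\sqrt d$, the sample complexity has order $d/\varepsilon^2+d^2/(\nu^2\varepsilon)$. At the default $\nu^2=0.75d$, this is $d/\varepsilon^2$.
- **Intermediate bandwidths (Section 4.2).** We describe the transition from polynomial to exponential cost, with exact exponents.
- **Small bandwidths (Section 4.3).** The sample complexity saturates at order $d^2p^d/\varepsilon^2$.

**Related work.** We know of no earlier improvement of (1) for this algorithm. Garreau and Mardaoui (2021) prove a bound of order $d^7$ for images. Tan et al. (2023) trace the slow convergence of LIME to its small weights, and remove the weights by sampling from a tilted distribution. We use that distribution as a tool of analysis.

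Guarantees that are nearly linear in $d$ are known for other procedures: an unweighted Gaussian variant of LIME (Agarwal et al., 2021), and regression estimators of Shapley and Banzhaf values (Musco and Witter, 2024; Liu et al., 2024). Karakaya and Ercetin (2026) study information-theoretic limits of masking-based explanations.

The closest probabilistic result is due to Chatterjee and Diaconis (2018). They show that importance sampling needs about $e^{\mathrm{KL}}$ samples, and they treat the binomial case as an example. The leading term in Corollary 5 is their threshold, and Proposition 7 is their construction. Chang et al. (2023) analyze a bias of order $d/n$ in misspecified least squares, under moment bounds that LIME's weights do not satisfy uniformly. Our term $B_n$ is a saturated form of that bias. The proof uses a covariance bound of Oliveira (2016) and the leave-one-out method for regression (see El Karoui et al., 2013; Mourtada, 2022).

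**Summary of the paper.** Section 2 describes the algorithm. Section 3 states the main result and outlines its proof. Section 4 evaluates it in each range of bandwidths. The remaining proofs are in the Appendix.

## 2 Tabular LIME

We use the setting of Garreau and von Luxburg (2020), with the default weights.

### 2.1 Sampling perturbed examples

Each of the $d$ axes is divided into $p\ge2$ bins. The example to explain, $\xi$, lies in one bin on each axis. A perturbed example $x$ has independent coordinates. To draw $x_j$, one picks a bin uniformly and samples from a nondegenerate truncated Gaussian on it. We only use that this last law has no atom.

Let $z_j=1$ if $x_j$ and $\xi_j$ share a bin, and $z_j=0$ otherwise. Let $K=d-\sum_jz_j$ be the number of mismatches. Probability and expectation for this sampling are written $\mathbb P$ and $\mathbb E$.

### 2.2 Surrogate model

The example $x$ receives the weight $\pi=w^K$, where $w=e^{-1/(2\nu^2)}$. From $n$ independent examples, the algorithm returns

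$$\hat\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\sum_{i=1}^n\pi_i\Big(f(x_i)-\beta_0-\sum_{j=1}^d\beta_jz_{ij}\Big)^2 .$$

If there are several minimizers, we take the one of least norm.

### 2.3 The limit explanation

Since $\mathbb E\pi=c^d$, the variable $L=\pi/c^d$ is the density of a probability measure $Q$ with respect to $\mathbb P$. Under $Q$, the $z_j$ are independent Bernoulli variables of mean $\alpha=1/(pc)\in(1/p,1)$. The vector $\beta^f$ of Garreau and von Luxburg can be written

$$\beta^f_j=\mathbb E_Q[f\mid z_j=1]-\mathbb E_Q[f\mid z_j=0],\qquad \beta_0^f=\mathbb E_Qf-\alpha\sum_{j=1}^d\beta_j^f .$$

Set

$$\sigma^2=\alpha(1-\alpha),\qquad v=d\sigma^2,\qquad S=\frac{d(1-\alpha)-K}{\sqrt v},\qquad \tau=\frac{\sqrt v}{2\nu^2}.$$

Under $Q$, the variable $K$ has variance $v$, and $S$ has mean $0$ and variance $1$. Since $\log L$ is affine in $K$,

$$L=e^{d\,\mathrm{kl}+\tau S},\qquad \mathrm{kl}=\alpha\log(p\alpha)+(1-\alpha)\log\frac{1-\alpha}{1-1/p}.$$

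## 3 Main result: the order of the worst-case error

We keep the two assumptions behind (1).

**Assumption 1 (Bounded model).** The model $f$ is measurable and $|f|\le1$. Other bounds follow by rescaling.

**Assumption 2 (No regularization).** The surrogate is fitted without a penalty, as in Section 2.2.

### 3.1 Matching upper and lower bounds

Let $Y=L(1+S^2)$, a function of $K$ with $\mathbb EY=2$. Define $A_n>0$ and $B_n$ by

$$A_n=\mathbb E\Big[Y\min\Big(1,\frac{Y}{nA_n}\Big)\Big],\qquad B_n=\min(1,\tau)\,\mathbb E\Big[Y\min\Big(1,\frac{dL}{n}\Big)\Big].\tag{2}$$

The first equation has a unique solution, because its right side is positive, continuous and nonincreasing in $A_n$. Put

$$R_n=\frac{d}{\sqrt{1+v}}\,(A_n+B_n).$$

**Theorem 1 (Worst-case error of Tabular LIME).** *There is $\kappa\in(0,1/2)$, depending only on $p$, such that the following holds under Assumptions 1 and 2 for all $d,n\ge1$ and $\nu>0$.*

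*(i) For every $f$ and every $\varepsilon\in(0,1]$,*
$$\mathbb P\big(\|\hat\beta_n-\beta^f\|\ge\varepsilon\big)\le\frac{R_n}{\kappa\varepsilon}.$$
*If the intercept is omitted from the norm, this holds with $B_n$ replaced by $0$.*

*(ii) If $R_n\le\kappa$, there is a model $f$ for which*
$$\mathbb P\big(\|\hat\beta_n-\beta^f\|\ge\kappa R_n\big)\ge\kappa .$$

The next result gives up sharpness in $d$ in exchange for explicit constants and a logarithmic dependence on the confidence level.

**Theorem 2 (Explicit guarantee).** *Under Assumptions 1 and 2, for all $\varepsilon,\eta\in(0,1]$, we have $\mathbb P(\|\hat\beta_n-\beta^f\|\ge\varepsilon)\le\eta$ as soon as*
$$n\ge\frac{2^{11}\,p\,d^2\log(4/\eta)}{c^d\,\varepsilon^2}.$$

**Direct consequences.** Let $N=N(\varepsilon,\eta)$ be the least integer such that $\mathbb P(\|\hat\beta_n-\beta^f\|\ge\varepsilon)\le\eta$ for all $n\ge N$ and all $|f|\le1$. This is the best possible right side in (1). Let $n^*(y)=\min\{n:R_n\le y\}$.

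**Corollary 3 (Sample complexity).** *If $0<\eta<\kappa$ and $0<\varepsilon\le\kappa^2/2$, then*
$$n^*(2\varepsilon/\kappa)<N(\varepsilon,\eta)\le n^*(\kappa\eta\varepsilon).$$

*Proof.* The upper bound follows from Theorem 1(i), since $R_n$ is nonincreasing. For $n=n^*(2\varepsilon/\kappa)$, Lemma 8 gives $n\ge2$ and $\kappa\ge R_n\ge R_{n-1}/2>\varepsilon/\kappa$. Now apply Theorem 1(ii). ∎

**Limitations.** We do not determine the optimal dependence on $p$ or $\eta$, and the constant $\kappa$ from our proof is too small for numerical use. The norm includes the intercept, as it does in (1), and for large $v$ our lower bound is attained on that coordinate. For the other $d$ coordinates alone, we prove the upper bound in Theorem 1(i) and the lower bound in Proposition 7, but not matching rates.

### 3.2 Outline of the proof of Theorem 1

We work in a basis that is orthonormal under $Q$. We then condition on the likely event that no example has $Y$ much larger than $nA_n$. The removed mass and the remaining fluctuations are both controlled by $A_n$.

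A leave-one-out computation shows that, on average, least squares replaces the weight $L$ by about $L/(1+dL/n)$. The resulting bias is measured by $B_n$. It vanishes with $\tau$, because shrinking equal weights does not change the fit.

For the lower bound, truncation and shrinkage both remove a larger fraction of the larger weights. This monotonicity prevents cancellation and gives a model with a large bias. When both effects are small, the error is close to a sum of independent terms whose variance we bound from below. Bounded $v$ is treated separately, by Theorem 2 and a two-point argument.

## 4 Special cases of Theorem 1

In this section, $\varepsilon$ and $\eta$ are as in Corollary 3, and implied constants may depend on $p$ and $\eta$. The corollaries are proved in Appendix F.

### 4.1 Large bandwidths, including the default

**Corollary 4 (Large bandwidths).** *If $\nu^2\ge\sqrt d$, then*
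$$N\asymp\frac d{\varepsilon^2}+\frac{d^2}{\nu^2\varepsilon}.$$

In this range $\mathbb EL^2$ is bounded, so the usual effective sample size $n/\mathbb EL^2$ has order $n$. That diagnostic therefore misses the second term, which reaches $d^{3/2}/\varepsilon$ at $\nu^2=\sqrt d$.

### 4.2 Intermediate bandwidths

**Corollary 5 (Transition to exponential cost).** *Fix $p,\varepsilon,\eta$ and $\nu_0>0$. Let $d\to\infty$ with $\nu_0\le\nu\le d^{1/4}$. Then*
$$\log N=d\,\mathrm{kl}+(1+o(1))\psi,\qquad \psi=\begin{cases}\frac32\log d+\frac12\tau^2&\text{if }\tau^2\le\log d,\\ \log d+\tau\sqrt{\log d}&\text{if }\tau^2\ge\log d.\end{cases}$$

When $\nu\to\infty$, Taylor expansion gives $2d\,\mathrm{kl}\sim\tau^2\sim(p-1)d/(4p^2\nu^4)$. If $\tau^2/\log d\to b<\infty$ in Corollary 5, we obtain

$$N=d^{\,3/2+b+o(1)}\quad(b\le1),\qquad N=d^{\,1+\sqrt b+b/2+o(1)}\quad(b\ge1).$$

At fixed $\nu$,
$$\log N=d\,\mathrm{kl}+(1+o(1))\frac{\sigma}{2\nu^2}\sqrt{d\log d}.$$
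For $p=4$ and $\nu=1$, the leading term is about $0.027d$. The logarithm of (1) is about $1.40d$.

### 4.3 Small bandwidths

**Corollary 6 (Saturation).** *If $v\le1$, and in particular if $\nu^2\le1/(2\log(pd))$, then $N\asymp d^2p^d/\varepsilon^2$.*

The exponential cost persists if one ignores the intercept.

**Proposition 7 (Empty explanations).** *Let $v\ge1$ and $f=\mathbf 1_{S>0}$. Then $\|(\beta^f_1,\dots,\beta^f_d)\|\ge1/2$, whereas $\hat\beta_n=0$ with probability at least $1-ne^{-d\,\mathrm{kl}}$.*

*Proof.* We have $\mathbb E_QS^4\le3+1/v\le4$, so Hölder's inequality gives $\mathbb E_Q|S|\ge1/2$. By symmetry, the norm in question equals $\mathbb E_Q[fS]/\sigma=\mathbb E_Q|S|/(2\sigma)\ge1/2$. Also, $\mathbb P(S>0)=\mathbb E_Q[L^{-1}\mathbf 1_{S>0}]\le e^{-d\,\mathrm{kl}}$. A union bound concludes. ∎

Since $\mathrm{kl}\le\log p$, these two results give $N\gtrsim e^{d\,\mathrm{kl}}$ at every bandwidth. With Theorem 2, it follows that $\log N\sim d\log p$ whenever $d\to\infty$ and $\nu\to0$ at fixed accuracy. Combining all the ranges, at fixed accuracy, **$N=O(d)$ if and only if $\nu^2\gtrsim d$, and $N=d^{O(1)}$ if and only if $\nu^4\gtrsim d/\log d$.**

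## 5 Conclusion: the cost of locality

At its default bandwidth, Tabular LIME needs only a linear number of samples. Up to a constant factor, this is the smallest bandwidth for which that is true. Making the explanation more local first introduces a least-squares bias, and then an importance-sampling cost that grows to about $p^d$. Sharp rates with a ridge penalty, or without the intercept, remain to be found.

# Appendix

Appendix A contains preliminary estimates, and Appendix B proves Theorem 2. Theorem 1 is proved in Appendices C and D for $v\ge v_0$, where $v_0\ge1$ is a large constant depending on $p$, and in Appendix E for $v\le v_0$. Appendix F treats the special cases. Appendix G states the external results (G1)–(G4).

Unless stated otherwise, the constants $C,c_1,c_2,\dots$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $p$.

## A Standardized features

Set $D=d+1$ and

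$$u_j=\frac{z_j-\alpha}{\sigma},\quad \phi=(1,u_1,\dots,u_d),\quad t=\sqrt{1+S^2},\quad \Lambda=\frac{\sqrt d}{\sigma}=\frac d{\sqrt v},\quad L_0=e^{d\,\mathrm{kl}}.$$

Then $\mathbb E_Q[\phi\phi^\top]=I$, $S=d^{-1/2}\sum_ju_j$ and $Y=Lt^2$. Checking both values of $z_j$ gives

$$u_j^2=1+\frac{1-2\alpha}{\sigma}u_j,\qquad \|\phi\|^2=D+(1-2\alpha)\Lambda S.\tag{3}$$

Let $\theta=\mathbb E_Q[f\phi]$ and $r=f-\langle\theta,\phi\rangle$. By orthogonality, $\mathbb E_Q[r\phi]=0$, $\mathbb E_Qr^2\le1$ and $\|\theta\|\le1$. For $j\ge1$ we have $\theta_j=\sigma\beta_j^f$, so $|\theta_j|\le2\sigma$.

Let $\omega$ be any positive constant multiple of $L$, and put

$$\hat\Sigma=\sum_{i=1}^n\omega_i\phi_i\phi_i^\top,\qquad \hat g=\sum_{i=1}^n\omega_ir_i\phi_i,\qquad a=\Big(1,-\frac\alpha\sigma,\dots,-\frac\alpha\sigma\Big).$$

If $\hat\Sigma$ is invertible and $\delta=\hat\Sigma^{-1}\hat g$, the normal equations give

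$$(\hat\beta_n-\beta^f)_j=\delta_j/\sigma\quad(j\ge1),\qquad(\hat\beta_n-\beta^f)_0=\langle a,\delta\rangle.\tag{4}$$

We write $h=\langle a,\phi\rangle=1-\alpha\Lambda S$. Note that $\|a\|\le2\Lambda$ and $|h|\le2\Lambda t$.

Finally, let $M=pc^{-d}\le p^{d+1}$. The ratio $|u_j|/\sigma$ equals $1/\alpha\le p$ if $z_j=1$, and $1/(1-\alpha)\le p/w$ if $z_j=0$. Since $L\le c^{-d}w^{1-z_j}$ and $\sigma|u_j|\le1$,

$$L\le M,\qquad L|u_j|/\sigma\le M,\qquad Y\le L\|\phi\|^2\le DM.\tag{5}$$

**Lemma 8 (Properties of the rate).** *The sequence $R_n$ is nonincreasing, $nR_n$ is nondecreasing, and $R_1>1/2$. Moreover,*
$$n^{-1/2}\le A_n\le(\mathbb EY^2/n)^{1/2},\qquad B_n\ge\tfrac14\min(1,\tau)\min(1,d/n).$$

*Proof.* By (2), $A_n$ and $B_n$ are nonincreasing and $nB_n$ is nondecreasing. The number $y=nA_n$ solves $y/n=\mathbb E[Y\min(1,Y/y)]$, so it is nondecreasing too. The upper bound on $A_n$ is immediate.

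Since $\mathbb E[Y\mathbf 1_{Y\ge1}]\ge1$, we have $A_n\ge\min(1,1/(nA_n))$. Hence $A_n\ge n^{-1/2}$, and $R_1\ge d/\sqrt{1+d/4}>1/2$. The bound on $B_n$ follows from $Q(L<1/2)=\mathbb E[L\mathbf 1_{L<1/2}]\le1/2$. ∎

**Lemma 9 (Moments of $S$).** *For all real $\lambda$,*
$$\log\mathbb E_Qe^{\lambda S}\le v\big(e^{|\lambda|/\sqrt v}-1-|\lambda|/\sqrt v\big).$$
*If $v\ge1/(4p)$, then $\mathbb E_Qe^{4|S|}\lesssim1$. If also $\tau\le1$, then $L\lesssim e^{|S|}$ and $|L-1|\lesssim\tau e^{2|S|}$.*

*Proof.* Under $Q$, $S$ is a sum of independent centered variables bounded by $v^{-1/2}$, with total variance $1$. The first inequality is Bennett's bound (Boucheron et al., 2013, Theorem 2.9), and it implies the second. Since $\mathbb E_Q[1/L]=1$, we have $L_0=\mathbb E_Qe^{-\tau S}$. For $\tau\le1$ this gives $0\le\log L_0\lesssim\tau^2$. Now use $L=L_0e^{\tau S}$ and $|e^y-1|\le|y|e^{|y|}$. ∎

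The law of $x$ given $K$ is the same under $\mathbb P$ and $Q$. Write $\|F\|_K=\mathbb E[F^2\mid K]^{1/2}$.

**Lemma 10 (Conditional moments).** *Let $v\ge1$. For unit vectors $e,e'\in\mathbb R^D$ and a symmetric matrix $W$:*

*(a) $\|\langle e,\phi\rangle\|_K\lesssim t$;*

*(b) $\|\langle e,\phi\rangle r\|_K\lesssim t^2$;*

*(c) $\|\langle e,\phi\rangle\langle e',\phi\rangle\|_K\lesssim t^2/\sigma$;*

*(d) $\|\phi^\top W\phi-\operatorname{tr}W\|_K\lesssim\Lambda t^2\|W\|_{\rm op}$.*

*Proof.* Since $v\ge1$, we have $d\ge4$ and $J:=K/v\le p+|S|\lesssim t$. Put $k=K/d$ and

$$\tilde u_j=u_j-S/\sqrt d=-(1-z_j-k)/\sigma.$$

Given $K$, the vector $\tilde u$ is exchangeable and its coordinates sum to zero. Its covariance is $\frac{d}{d-1}\frac{k(1-k)}{\sigma^2}(I-\mathbf 1\mathbf 1^\top/d)\preceq2JI$. This proves (a).

Write $m_{211}=\mathbb E[\tilde u_1^2\tilde u_2\tilde u_3\mid K]$, and similarly for the other fourth moments. They all vanish if $K=0$. If $K\ge1$, then $m_4\le k/\sigma^4\le dJ^2$. Moreover $m_{22}\le4J^2$, because $\sigma^2\tilde u_j^2\le1-z_j+k^2$ and $\mathbb P(z_1=z_2=0\mid K)\le k^2$. The identity $\sum_j\tilde u_j=0$ yields

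$$(d-1)m_{31}=-m_4,\qquad(d-2)m_{211}=-m_{31}-m_{22},\qquad(d-3)m_{1111}=-3m_{211}.$$

Thus $|m_{211}|\lesssim J^2/d$ and $|m_{1111}|\lesssim J^2/d^2$.

Let $W^\circ$ be the block $(W_{jl})_{j,l\ge1}$ with its diagonal set to zero. Expanding the square and using Cauchy–Schwarz,

$$\|\tilde u^\top W^\circ\tilde u\|_K^2\le2m_{22}\|W^\circ\|_F^2+4|m_{211}|\sum_j\Big(\sum_l|W^\circ_{jl}|\Big)^2+|m_{1111}|\Big(\sum_{j,l}|W^\circ_{jl}|\Big)^2\lesssim J^2\|W\|_F^2 .$$

Substituting $u=S\mathbf 1/\sqrt d+\tilde u$ gives $\|u^\top W^\circ u\|_K\lesssim(S^2+|S|\sqrt J+J)\|W\|_F\lesssim t^2\|W\|_F$. By (3),

$$\phi^\top W\phi-\operatorname{tr}W=\sum_{j\ge1}\Big(2W_{0j}+\frac{1-2\alpha}\sigma W_{jj}\Big)u_j+u^\top W^\circ u .$$

Using (a) for the first sum, we get

$$\|\phi^\top W\phi-\operatorname{tr}W\|_K\lesssim t^2\Big(\|W\|_F+\sigma^{-1}\Big(\sum_{j\ge1}W_{jj}^2\Big)^{1/2}\Big).$$

This gives (d). Taking for $W$ the symmetric part of $ee'^\top$ gives (c). For (b), take the symmetric part of $e\theta^\top$, for which $|W_{jj}|\le2\sigma|e_j|$ when $j\ge1$, and bound $\langle e,\phi\rangle f$ by (a). ∎

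## B Proof of Theorem 2

Take $\omega=L/n$. Since $r=f-\theta_0-\sum_j\beta_j^f(z_j-\alpha)$, we have $|r|\le2D$. For each $j\ge1$,

$$r=\big(f-\mathbb E_Q[f\mid z_j]\big)-\sum_{l\ne0,j}\theta_lu_l .$$

Under $Q$, both terms have conditional second moment at most $1$ given $z_j$. Therefore $\mathbb E_Q[r^2\mid z_j]\le4$.

Consider the centered vector $X=L\cdot(r,\,ru/\sigma,\,u/\sigma)\in\mathbb R^{2d+1}$. By (5), for any $F\ge0$,

$$\mathbb E[L^2u_j^2F]/\sigma^2\le M\,\mathbb E_Q[|u_j|F]/\sigma=M\big(\mathbb E_Q[F\mid z_j=1]+\mathbb E_Q[F\mid z_j=0]\big).$$

Hence $\mathbb E\|X\|^2\le(1+8d+2d)M\le11dM$. Also $\|X\|\le M\sqrt{4D^3+d}\le6d^{3/2}M$. With $y=\varepsilon/(8\sqrt d)$, (G1) gives

$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge y\Big)\le2\exp\Big(-\frac{n\varepsilon^2}{1440\,d^2M}\Big)\le\frac\eta2 .$$

By (5) and (G2), the event $\hat\Sigma\succeq I/2$ fails with probability at most $De^{-n/(8DM)}\le2d(\eta/4)^{128d}\le\eta/2$.

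Outside these two exceptional events, $|\delta_0|\le2\|\hat g\|<2y\le1$. The last $d$ rows of $\hat\Sigma\delta=\hat g$ then give

$$\frac{\|\delta_{1:d}\|}\sigma\le\frac2\sigma\Big(\|\hat g_{1:d}\|+|\delta_0|\,\Big\|\frac1n\sum_iL_i\,u(x_i)\Big\|\Big)<4y .$$

By (4), the error on the intercept is less than $2y+4\sqrt d\,y$. The total error is less than $\sqrt{36d+16}\,y\le\varepsilon$. ∎

## C Mean and variance of the error

In Appendices C and D we assume $v\ge v_0$, and the implied constants do not depend on $v_0$. Write $A=A_n$, $B=B_n$ and $\bar R=\Lambda(A+B)$. Then $R_n\le\bar R\le\sqrt2R_n$.

### C.1 Truncation

Let $s$ satisfy

$$1\le s\le\frac1{\Lambda A},\qquad\varrho:=\sqrt s\,\Lambda A\le\varrho_0,$$

where $\varrho_0$ is a sufficiently small constant depending on $p$. By Lemma 8, $d/n\le\varrho^2$. Define

$$\mathcal G=\{Y\le snA\},\qquad T=\mathbb E[Y\mathbf 1_{\mathcal G^c}],\qquad V^2=\frac1n\mathbb E[Y^2\mathbf 1_{\mathcal G}].$$

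By (2), $A\ge T+V^2/(sA)$, with equality when $s=1$. Hence

$$T\le A,\qquad\Lambda V\le\varrho,\qquad q:=\mathbb P(\mathcal G)\ge1-\frac1{sn}.\tag{6}$$

Let $\tilde{\mathbb P}$ be the law of the sample conditioned on all $n$ examples lying in $\mathcal G$. Under $\tilde{\mathbb P}$ the examples remain independent. Lemma 10 still applies, because $\mathcal G$ depends only on $K$. Variances in Appendices C and D refer to $\tilde{\mathbb P}$.

Take $\omega=qL/n$. For a function $F$ of one example,

$$n\tilde{\mathbb E}[\omega F]=\mathbb E_Q[F\mathbf 1_{\mathcal G}],\qquad n\tilde{\mathbb E}[\omega^2F]=\frac qn\mathbb E[L^2F\mathbf 1_{\mathcal G}].$$

In particular, $n\tilde{\mathbb E}[\omega^2t^4]\le V^2$.

Let $\hat\Sigma'$ and $\hat g'$ be the sums $\hat\Sigma$ and $\hat g$ with the first example omitted. Define the events $\Omega=\{\hat\Sigma\succeq I/2\}$ and $\Omega'=\{\hat\Sigma'\succeq I/2\}\subseteq\Omega$, and set

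$$\delta=\hat\Sigma^{-1}\hat g\,\mathbf 1_\Omega,\quad Z=\langle a,\delta\rangle,\quad G=(\hat\Sigma')^{-1}\mathbf 1_{\Omega'},\quad\delta'=G\hat g',\quad\gamma=\operatorname{tr}G .$$

Then $\|G\|_{\rm op}\le2$ and $0\le\gamma\le4d$. On $\Omega$, the variable $Z$ is the error on the intercept.

### C.2 Control of the inverse

**Lemma 11 (Invertibility and second moments).** *We have*
$$nd^4p^{2d}\,\tilde{\mathbb P}(\Omega'^c)\le\varrho^4,\qquad\tilde{\mathbb E}\|\delta\|^2+\tilde{\mathbb E}\|\delta'\|^2\lesssim\sigma^2\varrho^2,\qquad\tilde{\mathbb E}\|(G-I)a\|^2\lesssim\Lambda^2\varrho^2 .$$

*Proof.* The matrices $n\omega_i\phi_i\phi_i^\top$ have mean $\Sigma=I-\mathbb E_Q[\phi\phi^\top\mathbf 1_{\mathcal G^c}]$. By Lemma 10(a), $\|\Sigma-I\|_{\rm op}\lesssim T\le\varrho$. By Lemma 10(c), for every unit vector $e$,

$$\tilde{\mathbb E}\big[(n\omega)^2\langle e,\phi\rangle^4\big]\lesssim nV^2/\sigma^2\le n\varrho^2/d .$$

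Apply (G3) to the examples $2,\dots,n$, with $H^2=Cn\varrho^2/d$ and $y=c_1d/\varrho^2$. The relative deviation in (G3) is $O(\sqrt{\varrho^2+c_1})$. For small $c_1$ and $\varrho_0$, this gives $\tilde{\mathbb P}(\Omega'^c)\le2e^{-c_1d/\varrho^2}$.

Since $\varrho^2\le\Lambda A\le dA$, Lemma 8 and (5) give $n\le2DM/A^2\le2Dd^2p^{d+1}\varrho^{-4}$. The first claim follows for small $\varrho_0$.

By Lemma 10(b), $\|\tilde{\mathbb E}\hat g\|=\|\mathbb E_Q[r\phi\mathbf 1_{\mathcal G^c}]\|\lesssim T$, and each coordinate of $\hat g$ has variance $O(V^2)$. So $\tilde{\mathbb E}\|\hat g\|^2\lesssim T^2+dV^2\lesssim\sigma^2\varrho^2$. The same holds for $\hat g'$, which proves the second claim.

By Lemma 10(a), each coordinate of $\hat\Sigma'a=\sum_{i\ge2}\omega_ih_i\phi_i$ has variance $O(\Lambda^2V^2)$. Its mean is $\frac{n-1}n\Sigma a$. Hence

$$\tilde{\mathbb E}\|(\hat\Sigma'-I)a\|^2\lesssim\Lambda^2(dV^2+T^2+n^{-2})\lesssim\Lambda^2\varrho^2.$$

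On $\Omega'$ we have $(G-I)a=G(I-\hat\Sigma')a$, and the first claim handles $\Omega'^c$. ∎

By (5) and $|r|\le2\|\phi\|$, we always have $n\omega|r|\,\|\phi\|\,\|a\|\lesssim d^2p^d$. By Lemma 11, the event $\Omega'^c$ therefore contributes only $O(\varrho^4)$ to the two computations below. In them, the symbols $\omega,\phi,r,h$ under $\tilde{\mathbb E}$ refer to the first example, which is independent of $(G,\delta')$.

### C.3 The mean

For a given value of $\gamma$, let $\ell_\gamma=1-\mathbf 1_{\mathcal G}/(1+\gamma\omega)$. Let $\ell$ be the average of $\ell_\gamma$ over the law of $\gamma$. It is a deterministic function of $K$ that does not depend on $f$.

**Lemma 12 (Bias).** *For every unit vector $e$, we have $|\mathbb E_Q[\langle e,\phi\rangle r\ell]|\lesssim T+B$. Moreover,*
$$\tilde{\mathbb E}Z=-\mathbb E_Q[hr\ell]+O\big(\varrho(\varrho+\Lambda B)\big).$$

*Proof.* For fixed $\gamma\in[0,4d]$, put

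$$g_\gamma=\mathbb E_Q\Big[\frac{r\phi\mathbf 1_{\mathcal G}}{1+\gamma\omega}\Big]=-\mathbb E_Q[r\phi\,(\ell_\gamma-y)].$$

The equality holds for every constant $y$, because $\mathbb E_Q[r\phi]=0$. By Lemma 10(b), $\|g_\gamma\|\lesssim\mathbb E_Q[t^2|\ell_\gamma-y|]$.

If $\tau\ge1$, take $y=0$ and use $\ell_\gamma\le\mathbf 1_{\mathcal G^c}+\min(1,4dL/n)$. If $\tau<1$, take $y=\gamma q/(n+\gamma q)$, so that $|\ell_\gamma-y|\le\mathbf 1_{\mathcal G^c}+4d|L-1|/n$. In this second case, Lemma 9 gives $\|g_\gamma\|\lesssim T+\tau d/n$, and Lemma 8 gives $\tau d/n\le4B$. In both cases $\|g_\gamma\|\lesssim T+B$. Averaging over $\gamma$ proves the first claim.

By exchangeability and the Sherman–Morrison formula,

$$\tilde{\mathbb E}Z=n\tilde{\mathbb E}\Big[\frac{\omega r\langle Ga,\phi\rangle}{1+\omega\,\phi^\top G\phi}\Big]+O(\varrho^4).$$

By Lemma 10(b) and (d), replacing $\phi^\top G\phi$ with $\gamma$ changes this by at most

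$$n\tilde{\mathbb E}\big[\omega^2\,|r\langle Ga,\phi\rangle|\,|\phi^\top G\phi-\gamma|\big]\lesssim\Lambda^2V^2\le\varrho^2 .$$

Integrating out the first example, we get $\tilde{\mathbb E}Z=\tilde{\mathbb E}\langle Ga,g_\gamma\rangle+O(\varrho^2)$. By Lemma 11, replacing $Ga$ with $a$ costs $O(\Lambda\varrho(T+B))$. Finally, $\Lambda T\le\varrho$ and $\tilde{\mathbb E}\langle a,g_\gamma\rangle=-\mathbb E_Q[hr\ell]$. ∎

### C.4 The variance

**Lemma 13 (Linearization).** *Let $Z_{\rm lin}=\langle a,\hat g\rangle=\sum_i\omega_ih_ir_i$. Then $\operatorname{Var}Z_{\rm lin}\lesssim\varrho^2$ and*
$$\operatorname{Var}(Z-Z_{\rm lin})\lesssim\varrho^4+\Lambda^2\Xi,\qquad\Xi:=\frac1n\mathbb E\Big[Y^2\mathbf 1_{\mathcal G}\min\Big(1,\frac{L\|\phi\|^2}n\Big)^2\Big]\le V^2 .$$

*Proof.* The first bound follows from Lemma 10(b).

Let $U=Z-Z_{\rm lin}$ and $U'=\langle a,\delta'-\hat g'\rangle$. By (G4), $\operatorname{Var}U\le n\tilde{\mathbb E}(U-U')^2$. Put $\chi=\omega\,\phi^\top G\phi$. On $\Omega'$, the Sherman–Morrison formula gives $\delta-\delta'=\omega(r-\langle\delta',\phi\rangle)G\phi/(1+\chi)$. Hence

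$$U-U'=\frac\omega{1+\chi}\Big(\langle(G-I)a,\phi\rangle r-\langle Ga,\phi\rangle\langle\delta',\phi\rangle-\chi hr\Big).$$

By Lemma 10(b) and (c), the first two terms contribute at most

$$CV^2\Big(\tilde{\mathbb E}\|(G-I)a\|^2+\Lambda^2\sigma^{-2}\tilde{\mathbb E}\|\delta'\|^2\Big)\lesssim\varrho^4$$

to $n\tilde{\mathbb E}(U-U')^2$. For the third, $\chi/(1+\chi)\le2\min(1,L\|\phi\|^2/n)$, and the right side is a function of $K$ by (3). Lemma 10(b) then bounds its contribution by $C\Lambda^2\Xi$. ∎

Lemmas 12 and 13 together give

$$\tilde{\mathbb E}Z^2\lesssim\varrho^2+\Lambda^2B^2 .\tag{7}$$

### C.5 Proof of Theorem 1(i) for large $v$

We may assume $\Lambda A/\varepsilon\le\varrho_0^2$, since otherwise both claims are trivial for small $\kappa$. Take $s=\varepsilon/(\Lambda A)$, so that $\varrho^2=\varepsilon\Lambda A\le\varrho_0^2$.

By (6), some example falls outside $\mathcal G$ with probability at most $1/s$. By (4), Lemma 11, (7) and Markov's inequality,

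$$\mathbb P(\|\hat\beta_n-\beta^f\|\ge\varepsilon)\lesssim\frac1s+\varrho^4+\frac{\varrho^2+\Lambda^2B^2}{\varepsilon^2}\lesssim\frac{\Lambda A}\varepsilon+\Big(\frac{\Lambda B}\varepsilon\Big)^2 .$$

A probability is at most $1$, so the square can be dropped. Without the intercept, (7) is not needed and $B$ does not appear. ∎

## D Proof of Theorem 1(ii) for large $v$

Take $s=1$, so that $\varrho=\Lambda A\le\bar R\le\sqrt2\kappa$. By the Berry–Esseen theorem, the distribution function of $S$ under $Q$ is uniformly within $O(v^{-1/2})$ of the standard Gaussian one. We choose $v_0$ large enough that:

- $Q(S\ge0)\ge1/3$ and $Q(\pm S\ge1)\ge1/8$;
- $Q(1/32\le\pm S\le1/16)$, $Q(8\le S\le9)$ and $Q(S\ge9)$ are at least half their Gaussian values.

Since $\Lambda\ge4\sqrt{v_0}$, we may also assume that $\Lambda$ exceeds any given constant. The constant $\kappa$ is chosen last.

The models in this appendix are functions of $S$. For such a model, symmetry gives

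$$r=f-\mathbb E_Qf-\mathbb E_Q[fS]\,S.\tag{8}$$

On $\{S>0\}$, the variable $Y=L_0e^{\tau S}(1+S^2)$ increases with $S$. So $\mathcal B=\mathcal G^c\cap\{S>0\}$ is an upper tail of $S$, possibly empty.

### D.1 A model with large bias

**Lemma 14 (Lower bound on the bias).** *There is a model with $|\tilde{\mathbb E}Z|\ge c_2\Lambda(T+B)-C\bar R^2$.*

*Proof.* **Step 1: a monotone version of $\ell$.** By (2), $A\ge Q(S\ge0)\min(1,L_0/(nA))$. Since $A<1/3$, it follows that $L_0\le3nA^2$. On $\mathcal G^c\setminus\mathcal B$ we have $L\le L_0$, and hence $t^2>1/(3A)$. Lemma 9 gives

$$\mathbb E_Q[t^2\mathbf 1_{\mathcal G^c\setminus\mathcal B}]\le9A^2\,\mathbb E_Qt^6\lesssim A^2.\tag{9}$$

Put $\Gamma=\gamma qL_0/n$, so that $\gamma\omega=\Gamma e^{\tau S}$ and $\Gamma\le12dA^2\le1$. For real $y$, define

$$\ell^\circ(y)=\tilde{\mathbb E}\frac{\Gamma e^{\tau y}}{1+\Gamma e^{\tau y}},\qquad\ell_0=\ell^\circ(0)\le\frac12 .$$

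Let $\ell^+=1$ on $\mathcal B$, and $\ell^+=\ell^\circ(S)$ elsewhere. Then $\ell^+$ is nondecreasing in $S$, and $0\le\ell-\ell^+\le\mathbf 1_{\mathcal G^c\setminus\mathcal B}$. Because $\Gamma\le1$, direct subtraction gives

$$\tfrac12\ell_0(1-e^{\tau S})\le\ell_0-\ell^+\le\ell_0(1-e^{\tau S})\qquad\text{for }S\le0.\tag{10}$$

We have $\tilde{\mathbb E}\operatorname{tr}\hat\Sigma'\le D$, and $\gamma\ge D^2/\operatorname{tr}\hat\Sigma'$ on $\Omega'$. By Markov's inequality and Lemma 11, $\gamma\ge D/4$ with probability at least $1/2$. Therefore

$$\ell^+\gtrsim\min(1,dL/n).\tag{11}$$

**Step 2: choice of the model.** Set

$$F=S(\ell^+-\ell_0)\ge0,\qquad F_0=\mathbb E_QF,\qquad F_1=\mathbb E_Q[SF].$$

Monotonicity and $Q(\pm S\ge1)\ge1/8$ imply

$$|\ell^+-\ell_0|\le8F_0\qquad\text{for }|S|\le1.\tag{12}$$

Let $f$ be the indicator of $\{1/32\le\pm S\le1/16\}$, where the sign is that of $F_1$ (either sign if $F_1=0$). On this event, $F\le F_0/2$ and $F_1S\ge|F_1|/32$. By (8) and $\mathbb E_Q[Sr]=0$,

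$$-\mathbb E_Q[Sr\ell^+]=-\mathbb E_Q[rF]=\mathbb E_Q[f\,(F_0+F_1S-F)]\gtrsim F_0+|F_1|.\tag{13}$$

**Step 3: comparison with $T+B$.** The lower bound in (10), used on $\{S\le-1\}$, gives $F_0\gtrsim\ell_0\min(1,\tau)$. The upper bound in (10) then gives

$$\mathbb E_Q[S^2|\ell^+-\ell_0|]=F_1+2\,\mathbb E_Q[S^2(\ell_0-\ell^+)\mathbf 1_{S\le0}]\le F_1+C\ell_0\min(1,\tau)\lesssim F_0+|F_1| .$$

By (12), $\mathbb E_Q|\ell^+-\ell_0|\le9F_0$. Hence $\Delta:=\mathbb E_Q[t^2|\ell^+-\ell_0|]\lesssim F_0+|F_1|$.

On $\mathcal B$ we have $\ell^+-\ell_0\ge1/2$, so (9) gives $T\le2\Delta+CA^2$. By (11),

$$B\lesssim\min(1,\tau)\,\mathbb E_Q[t^2\ell^+]\le2\ell_0\min(1,\tau)+\Delta .$$

Altogether, $T+B\lesssim F_0+|F_1|+A^2$. With (9) and (13), this yields

$$|\mathbb E_Q[Sr\ell]|\ge c_3(T+B)-CA^2 .$$

Recall that $h=1-\alpha\Lambda S$. Both parts of Lemma 12 now give

$$|\tilde{\mathbb E}Z|\ge(c_3\alpha\Lambda-C)(T+B)-C\bar R^2.$$

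Since $\alpha\ge1/p$ and $\Lambda$ is large, the lemma follows. ∎

### D.2 A model with large fluctuations

**Lemma 15 (Lower bound on the fluctuations).** *There is $\zeta\in(0,1/2)$, depending only on $p$, with the following property. If $T+B\le\zeta A$, then the model $f=\operatorname{sign}(S)$ satisfies $\tilde{\mathbb E}|Z|\gtrsim\varrho$.*

*Proof.* Since $s=1$, we have $V^2=A(A-T)\ge A^2/2$.

As in Proposition 7, $\mathbb E_Q|S|\ge1/2$. So (8) gives $|S|/2-2\le|r|\le2+|S|$. Thus $|hr|\lesssim\Lambda t^2$ everywhere, and $|hr|\gtrsim\Lambda t^2$ when $|S|\ge8$.

The event $\{8\le S\le9\}$ is contained in $\mathcal G$. Otherwise $\mathcal B$ would contain $\{S\ge9\}$, which gives $A\ge T\ge Q(S\ge9)$ and is impossible for small $\kappa$. Also,

$$\mathbb E_Q[Lt^4\mathbf 1_{|S|<8}]\lesssim L_0e^{8\tau}\lesssim\mathbb E_Q[Lt^4\mathbf 1_{8\le S\le9}].$$

Consequently $n\tilde{\mathbb E}(\omega hr)^2\gtrsim\Lambda^2V^2\gtrsim\varrho^2$. Since $|\tilde{\mathbb E}Z_{\rm lin}|\lesssim\Lambda T\le\varrho$ and $1/n\le\varrho^2$,

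$$\operatorname{Var}Z_{\rm lin}=n\tilde{\mathbb E}(\omega hr)^2-(\tilde{\mathbb E}Z_{\rm lin})^2/n\gtrsim\varrho^2 .$$

Each summand satisfies $|\omega hr|\lesssim\Lambda Y/n\le\varrho$, and the total variance is $O(\varrho^2)$. So the fourth central moment of $Z_{\rm lin}$ is $O(\varrho^4)$. Hölder's inequality yields

$$\tilde{\mathbb E}|Z_{\rm lin}-\tilde{\mathbb E}Z_{\rm lin}|\ge c_4\varrho,$$

where $c_4$ does not depend on $\zeta$.

It remains to bound $\Xi$. By (3), $\|\phi\|^2\le2d+\Lambda t^2$. So on $\mathcal G$,

$$\min(1,L\|\phi\|^2/n)\le2\min(1,dL/n)+\varrho .$$

If $\tau\ge1$, then $Y\le nA$ on $\mathcal G$ gives $\Xi\lesssim AB+\varrho^2A^2$. If $\tau<1$, then Lemmas 8 and 9 give

$$\Xi\lesssim\frac{d^2}{n^3}\mathbb E_Q[L^3t^4]+\varrho^2A^2\lesssim\varrho^2A^2.$$

In both cases, Lemma 13 gives $\operatorname{Var}(Z-Z_{\rm lin})\lesssim(\zeta+\varrho^2)\varrho^2$. For small $\zeta$ and $\kappa$, we conclude that

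$$2\tilde{\mathbb E}|Z|\ge\tilde{\mathbb E}|Z-\tilde{\mathbb E}Z|\ge c_4\varrho/2 .\qquad∎$$

### D.3 End of the proof

If $T+B\le\zeta A$, then $\varrho\ge\bar R/2$ and we use Lemma 15. Otherwise $\Lambda(T+B)\ge\zeta\bar R/2$ and we use Lemma 14. For small $\kappa$, either case provides a model with $\tilde{\mathbb E}|Z|\gtrsim\bar R$.

By (7), $\tilde{\mathbb E}Z^2\lesssim\bar R^2$. The Paley–Zygmund inequality gives $\tilde{\mathbb P}(|Z|\ge c_5\bar R)\ge c_5$. When $Z\ne0$, the event $\Omega$ holds and $Z$ is the error on the intercept. Finally, the conditioning event has probability $q^n\ge(1-1/n)^n\ge1/4$. Hence

$$\mathbb P(\|\hat\beta_n-\beta^f\|\ge c_5R_n)\ge c_5/4 .\qquad∎$$

## E Proof of Theorem 1 for bounded $v$

Let $v\le v_0$, where $v_0=v_0(p)$ is now fixed.

**Evaluating the rate.** The identity $\sigma^2=(p-1)w\alpha^2$ gives $d(p-1)w\le p^2v$. Therefore

$$Q(K=0)=\alpha^d=(1+(p-1)w)^{-d}\ge q_0:=e^{-p^2v_0}.$$

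On $\{K=0\}$ we have $L=(p\alpha)^d\ge q_0p^d$. Restricting (2) to this event gives $A_n\ge q_0\min(1,q_0p^d/(nA_n))$. Hence

$$A_n\ge q_0\min\big(1,\sqrt{p^d/n}\big).\tag{14}$$

In the other direction, $d(1-\alpha)\le pv$ gives $S^2\le K^2/v+p^2v_0$. For $1\le K\le d$,

$$w^KK^2/v\le p^2Kw^{K-1}\le p^2K(p^2v_0/K)^{K-1}\lesssim1 .$$

Thus $Y\lesssim p^d$. By Lemma 8 and (2),

$$R_n\lesssim d\sqrt{p^d/n}+d^2p^d/n.\tag{15}$$

**Part (i).** If $A_n\ge q_0$, both claims are trivial for small $\kappa$. Otherwise (14) gives $A_n\ge q_0\sqrt{p^d/n}$. Theorem 2 and $c\ge1/p$ then yield

$$\mathbb P(\|\hat\beta_n-\beta^f\|\ge\varepsilon)\le4\exp\Big(-\frac{n\varepsilon^2}{2^{11}d^2p^{d+1}}\Big)\lesssim\frac{d\sqrt{p^d/n}}\varepsilon\lesssim\frac{dA_n}{\varepsilon\sqrt{1+v}} .$$

**Part (ii).** For small $\kappa$, the condition $R_n\le\kappa$ forces $A_n<q_0$. By (14) and (15),

$$n>p^d\qquad\text{and}\qquad R_n\asymp d\sqrt{p^d/n}.\tag{16}$$

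Let $\mu=\frac12\sqrt{p^d/n}$. Choose models $f_0$ and $f_1$ that vanish outside $\{K=0\}$ and take the values $\pm1$ on that cell, with conditional means $0$ and $\mu$. They exist because the sampling law has no atom. Then

$$\beta^{f_1}-\beta^{f_0}=\mu\alpha^d\,(1-d,\,1/\alpha,\dots,1/\alpha),$$

which has norm at least $\mu q_0d/2$.

The algorithm sees only the pairs $(z_i,f(x_i))$. The $\chi^2$ divergence of the law of one pair under $f_1$ from its law under $f_0$ is $p^{-d}\mu^2=1/(4n)$. So the Kullback–Leibler divergence for $n$ pairs is at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. For one of the two models, the error is therefore at least $\mu q_0d/4\gtrsim R_n$ with probability at least $1/4$. ∎

## F Proofs of the special cases

By Corollary 3, it suffices to evaluate $R_n$ where $R_n\le\kappa$.

**Proof of Corollary 4.** Here $w\ge e^{-1/2}$, so $1/(4p)\le\sigma^2\le1/4$. Thus $v\asymp d$, $\tau\le1/4$ and $\tau\asymp\sqrt d/\nu^2$. By Lemma 8, $R_n\le1/2$ forces $n\ge d$. For $n\ge d$, Lemmas 8 and 9 give $A_n\asymp n^{-1/2}$ and $B_n\asymp\tau d/n$. Hence

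$$R_n\asymp\sqrt{\frac dn}+\frac{d^2}{\nu^2n}.\qquad∎$$

**Proof of Corollary 5.** Constants may now also depend on $\nu_0$. We have $\sigma\asymp1$, $\tau\gtrsim1$ and $R_n\asymp\sqrt d\,(A_n+B_n)$. Let $\lambda_*=\min(\tau,\sqrt{\log d})$, so that

$$\psi=\tfrac32\log d+\tau\lambda_*-\tfrac12\lambda_*^2 .$$

Uniformly for $0\le\lambda\le\sqrt{\log d}$,

$$\log Q(S\ge\lambda)=-\lambda^2/2+o(\log d),\qquad\log\mathbb E_Q[t^4e^{\lambda S}]\le\lambda^2/2+o(\log d).$$

The first estimate is the classical moderate deviation bound for a binomial law whose parameter stays away from $0$ and $1$. The second follows from Lemma 9 and Hölder's inequality. Fix $b\in(0,1)$.

*Lower bound.* Let $\lambda=(1-b)\lambda_*$. Restricting $B_n$ to $\{S\ge\lambda\}$ gives

$$R_n\gtrsim\sqrt d\,Q(S\ge\lambda)\min(1,dL_0e^{\tau\lambda}/n).$$

Since $\sqrt d\,Q(S\ge\lambda)\to\infty$, the condition $R_n\le1$ forces

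$$\log n\ge d\,\mathrm{kl}+\tfrac32\log d+\tau\lambda-\tfrac12\lambda^2-o(\log d)\ge d\,\mathrm{kl}+(1-b-o(1))\psi .$$

*Upper bound.* Let $\log n\ge d\,\mathrm{kl}+(1+b)\psi$, and put $\vartheta=\lambda_*/\tau\le1$. We use $\min(1,y)\le y^\vartheta$ in (2), treating the case $A_n\le1/d$ separately. This gives

$$A_n+B_n\le\frac1d+2\Big(\frac{dL_0}n\Big)^{\vartheta}\mathbb E_Q[t^4e^{\lambda_*S}].$$

In both cases of the definition of $\psi$, we have $\vartheta(\psi-\log d)=\frac12\log d+\frac12\lambda_*^2$. In particular $\vartheta\psi\ge\frac12\log d$. So the last term is at most $d^{-(1+b)/2+o(1)}$, and $R_n\to0$. Letting $b\to0$ completes the proof. ∎

**Proof of Corollary 6.** The upper bound is Theorem 2, and the lower bound follows from (16). If $\nu^2\le1/(2\log(pd))$, then $v\le d(p-1)w\le1$. ∎

## G Technical results

**(G1) Vector Bernstein inequality** (Pinelis, 1994). Let $X_1,\dots,X_n$ be i.i.d. centered vectors in a Euclidean space, with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le m$. For $y>0$,

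$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge y\Big)\le2\exp\Big(-\frac{ny^2}{2m+2by/3}\Big).$$

**(G2) Matrix Chernoff inequality** (Tropp, 2012). Let $W_1,\dots,W_n$ be i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and $\|W_i\|_{\rm op}\le b$. Then $\frac1n\sum_iW_i\succeq I/2$ with probability at least $1-De^{-n/(8b)}$.

**(G3) Lower tail under a moment condition** (Oliveira, 2016; Theorem 3.1 of the arXiv version, where the constant is $7$). Let $W_1,\dots,W_m$ be i.i.d. positive semidefinite $D\times D$ matrices with mean $\Sigma$. Suppose that $H>1$ and that $\mathbb E(e^\top W_1e)^2\le H^2(e^\top\Sigma e)^2$ for all $e$. For $y>0$, with probability at least $1-2e^{-y}$,

$$\frac1m\sum_iW_i\succeq\Big(1-9H\sqrt{\frac{D+2y}m}\Big)\Sigma .$$

**(G4) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $U$ be a square-integrable function of independent variables $x_1,\dots,x_n$. For each $i$, let $U_i$ be any square-integrable function of all these variables except $x_i$. Then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$.
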